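# Dimension dependence for the Metropolis algorithm on Lipschitz and convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract** For small step size $h$, Diaconis, Lebeau and Michel bounded the distance to equilibrium of the Metropolis algorithm on a Lipschitz domain of $\mathbb R^d$ by $C_4e^{-ng}$, where $g$ is the spectral gap. They asked how $C_4$ depends on $d$. We give an explicit value of $C_4$ under their hypotheses. For the uniform distribution on convex domains, with $h$ small depending on the domain, the worst value of $C_4$ is $(e/2)^{d/2}e^{ad^{1/3}}$, $a=1.4729\ldots$, up to a polynomial factor. In the same regime, the worst ratio of mixing time to relaxation time is asymptotic to $d/8$.

## 1 Introduction and results

Fix $d\ge2$, a bounded connected Lipschitz open set $\Omega\subset\mathbb R^d$, and numbers $0<m\le M<\infty$. Put $\beta=M/m$. We call $\rho$ *admissible* if it is a measurable probability density on $\Omega$ with $m\le\rho\le M$. With $\varphi$ the uniform probability density on the unit ball, the Metropolis operator of step $h$ is

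$$T_{h,\rho}u(x)=u(x)+\int_\Omega K_{h,\rho}(x,y)\big(u(y)-u(x)\big)dy,\qquad K_{h,\rho}(x,y)=h^{-d}\varphi\Big(\frac{x-y}h\Big)\min\Big(\frac{\rho(y)}{\rho(x)},1\Big).$$

It is Markov and self-adjoint on $L^2(\rho)$. Write $g=g(h,\rho)$ for its spectral gap, and set

$$D_{h,\rho}(n)=\sup_{x\in\Omega}\ \sup_{E\subset\Omega}\Big|T^n_{h,\rho}(x,E)-\int_E\rho\Big|.$$

The main theorem of Diaconis, Lebeau and Michel [9, Theorem 1.1] shows that $g\asymp h^2$ and

$$D_{h,\rho}(n)\le C_4\,e^{-ng(h,\rho)}\qquad\text{for all }n,\tag{1.1}$$

uniformly over small $h$ and admissible $\rho$. The exponential rate is exact, but $C_4$ is not explicit. The authors note that their Nash estimates cannot give a value below $d^d$, and they raise the problem of estimating $C_4$ in terms of the dimension. This is the problem treated here.

Let $\mu$ be the first nonzero Neumann eigenvalue of $-\Delta$ on $\Omega$, and let $P(E)$ be the perimeter of $E$ relative to $\Omega$.

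**Definition 1** The isoperimetric profile and the isoperimetric constant of $\Omega$ are

$$I(v)=\inf\Big\{\frac{P(E)}{|\Omega|}:\ E\subset\Omega,\ |E|=v|\Omega|\Big\},\qquad \kappa=\inf_{0<v\le1/2}\frac{I(v)}{v^{1-1/d}}.$$

The constant $\kappa$ is positive because $\Omega$ is Lipschitz and connected. The ratio $\sqrt\mu/\kappa$ is invariant under dilations.

**Theorem 1.1** *Let $\Omega$ be bounded, connected and Lipschitz. There is $h_0=h_0(\Omega,m,M)>0$ such that, for all $h\in]0,h_0]$ and all admissible $\rho$, (1.1) holds with*

$$C_4=4\Big(e\,\beta^{3/2}\,\frac{\sqrt\mu}{\kappa}\Big)^{d/2}.$$

On convex domains the geometry can be eliminated from the constant. Let $\nu=d/2-1$, let $j$ be the first positive zero of the Bessel function $J_\nu$, and put

$$\Lambda_d=\frac{(j/2)^\nu}{\Gamma(\nu+1)\,|J_\nu'(j)|}.$$

Let $a_1$ be the first zero of the Airy function. By [20, §10.21],

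$$j=\nu+|a_1|(\nu/2)^{1/3}+O(\nu^{-1/3}),\qquad |J'_\nu(j)|\asymp\nu^{-2/3}\qquad(\nu\to\infty).\tag{1.2}$$

Stirling's formula then gives

$$\Lambda_d\asymp d^{1/6}\,(e/2)^{d/2}\,e^{ad^{1/3}},\qquad a=4^{-1/3}|a_1|=1.4729\ldots$$

We also consider bounds which keep only a fraction $\theta\in[0,1]$ of the rate. They involve

$$\Psi(\theta)=\frac14\int_0^\theta\frac{dt}{1+\sqrt{1-t}}=\frac12\Big(1-\sqrt{1-\theta}+\log\frac{1+\sqrt{1-\theta}}2\Big),$$

so that $\Psi(1)=\frac12\log\frac e2$.

**Theorem 1.2** *There is an absolute constant $C$ with the following property. If $\Omega\subset\mathbb R^d$ is bounded, open and convex, there is $h_0=h_0(\Omega,m,M)>0$ such that for all $h\in]0,h_0]$, all admissible $\rho$ and all $n$:*

(i) $D_{h,\rho}(n)\le C\,d\,\Lambda_d\,\beta^{3d/4}\,e^{-ng}$;

(ii) $D_{h,\rho}(n)\le\beta^{3d/4}\exp\big(d\Psi(\theta)+Cd^{1/3}-\theta ng\big)$ *for every $\theta\in[0,1]$.*

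For constant $\rho$ one may take $\beta=1$, and we drop $\rho$ from the notation. In this case both bounds are nearly attained. Say that $(B,\theta)$ is *valid on $\Omega$* if $D_h(n)\le Be^{-\theta ng}$ for all $n$, along some sequence $h\to0$.

**Theorem 1.3** *Let $\rho$ be constant. There is an absolute $c>0$ such that the following holds for every $d\ge2$.*

(i) *There is a convex domain $\Omega_d\subset\mathbb R^d$ on which every valid pair satisfies $B\ge c\,d^{-7/2}e^{d\Psi(\theta)}$. If $\theta=1$, then $B\ge c\,\Lambda_d/d$.*

(ii) *For every $B$ there is a bounded connected Lipschitz domain in $\mathbb R^d$ on which $(B,1)$ is not valid.*

Thus, for constant $\rho$ and $h\to0$, the worst value of $C_4$ over convex domains lies between $c\Lambda_d/d$ and $Cd\Lambda_d$. Over all Lipschitz domains there is no bound in terms of $d$ alone.

For $\eta\in]0,1[$, let $n_h(\eta)$ be the least $n$ with $D_h(n)\le\eta$.

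**Corollary 1.4** *Let $\rho$ be constant. There is $C_\eta$, depending only on $\eta$, such that*

$$\limsup_{h\to0}\,g\,n_h(\eta)\le\frac d8+C_\eta d^{2/3}$$

*on every bounded convex domain, while $\liminf_{h\to0}g\,n_h(\eta)\ge\frac d8-C_\eta d^{1/2}$ on $\Omega_d$.*

As in [9], these are results for small $h$ on a fixed domain. We do not estimate $h_0$. We also do not claim that the power of $\beta$ is optimal.

The analysis of [9] was extended to fixed-direction proposals on polytopes in [10], and to domains with cusps by Michel [17], without tracking the dimension. Bounds explicit in $d$ are known for the ball walk [16] and for random walk Metropolis [1]. They depend on the initial distribution, and their rate is a lower bound for the gap rather than the gap itself. For diffusions, Saloff-Coste [21] studied the dependence of the time to equilibrium on the dimension. Loper [15] proved a dimension-free total variation bound for reflected Brownian motion in a convex set, with a rate determined by the diameter. On $\Omega_d$ that rate is smaller than $\mu$ by a factor of order $d^2$. By Theorem 1.3, keeping any fixed fraction of the true rate costs an exponential prefactor.

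Theorem 1.1 is proved in Sect. 2. A Nash inequality is used only during an arbitrarily short initial time, so its constant does not appear in the result. After that we pass to the limit $h\to0$, with $\rho$ allowed to vary, and compare the limit with a Euclidean ball. The comparison uses the rearrangement method of Talenti [22], Bandle [2] and Chiti [7], with time discretized as in Vázquez [23]; see Gallot [12] for its use with isoperimetric profiles. We symmetrize only on sets of small measure, and the spectral gap supplies the boundary condition. This is how the exact rate is kept.

Theorem 1.2 is proved in Sect. 3. Its main ingredient is a nearly sharp isoperimetric inequality for small subsets of a convex body with given $\mu$. This belongs to the family of reverse Cheeger inequalities of Buser [5] and E. Milman [18]. The proof combines Gromov's use of isoperimetric minimizers [13] with Cheng's transplanted test functions [6]. Section 4 contains the examples.

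## 2 A proof of Theorem 1.1

Let $w$ be the solution of $w''+\frac{d-1}rw'+w=0$ with $w(0)=1$ and $w'(0)=0$. Thus

$$w(r)=\Gamma(\nu+1)(2/r)^\nu J_\nu(r).$$

It is positive and decreasing on $[0,j[$, and $\Lambda_d=1/|w'(j)|$. All the upper bounds come from the following statement.

**Proposition 2.1** *Let $\Omega$ be bounded, connected and Lipschitz. Suppose that $b\in]0,j[$ and $v_0\in]0,1[$ satisfy*

$$I(v)\ge\frac{d\sqrt\mu}{b}\,v_0^{1/d}\,v^{1-1/d}\qquad\text{for }0<v<v_0.\tag{2.1}$$

*Put $B(\theta)=\beta^{3d/4}v_0^{-1/2}/w(b\sqrt\theta)$. There is $h_0>0$ such that for all $h\in]0,h_0]$, all admissible $\rho$, all $\theta\in[0,1]$ and all $n$,*

$$D_{h,\rho}(n)\le2B(\theta)\,e^{-\theta ng}.$$

After a dilation we may assume $|\Omega|=1$, so that $m\le1\le M$. In this section, constants may depend on $\Omega,m,M$. Put

$$\varepsilon_h=\frac{h^2}{2(d+2)},\qquad A_{h,\rho}=\frac{1-T_{h,\rho}}{\varepsilon_h},\qquad Q_{h,\rho}(u)=\langle A_{h,\rho}u,u\rangle_{L^2(\rho)}.$$

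Then $mQ_{h,1}\le Q_{h,\rho}\le MQ_{h,1}$, and

$$Q_{h,1}(u)=(d+2)\int_\Omega\int\varphi(z)\,1_\Omega(x+hz)\Big|\frac{u(x+hz)-u(x)}h\Big|^2dz\,dx.\tag{2.2}$$

We use the following facts from [9, Theorem 1.1 and Sect. 2]. They hold for some $\delta_0>0$, uniformly over small $h$ and admissible $\rho$.

(a) The acceptance probability $p(x)=\int_\Omega K_{h,\rho}(x,y)dy$ is at least $\delta_0$, and $g\asymp h^2$.

(b) The spectrum of $T_{h,\rho}$ lies in $[-1+\delta_0,1]$ and is discrete in $[1-\delta_0,1]$. For $0\le\lambda\le\delta_0h^{-2}$, there are at most $C(1+\lambda)^{d/2}$ eigenvalues in $[1-h^2\lambda,1]$.

(c) There is an extension operator from $\Omega$ to a torus such that the Fourier coefficients $c_l$ of the extension of $u$ satisfy

$$\sum_{l\in\mathbb Z^d}\min(|l|^2,h^{-2})\,|c_l|^2\le C\big(Q_{h,1}(u)+\|u\|_2^2\big).$$

Fact (c) is [9, (2.14) and Lemma 2.2]. The extension is a finite sum of bi-Lipschitz reflections with cut-offs, so it is also bounded on $L^1$.

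The next lemma is of a standard type; see [4, 10].

**Lemma 2.2** *If $u\in C^\infty(\overline\Omega)$, then $Q_{h,1}(u)\to\int|\nabla u|^2$ as $h\to0$. If $h_k\to0$ and $\|u_k\|_2+Q_{h_k,1}(u_k)$ is bounded, then $(u_k)$ is relatively compact in $L^2$. If moreover $u_k\to u$, then $u\in H^1(\Omega)$ and $\int|\nabla u|^2\le\liminf Q_{h_k,1}(u_k)$.*

*Proof* The first claim follows from (2.2), dominated convergence and the identity $\int\varphi(z)(z\cdot\xi)^2dz=|\xi|^2/(d+2)$. Compactness follows from (c). The difference quotients of $u_k$ in (2.2) are bounded in $L^2$ of $(x,z)$, and converge to $z\cdot\nabla u(x)$ as distributions. They therefore converge weakly, and the last claim is lower semicontinuity of the norm. □

Let $f_x(y)=K_{h,\rho}(x,y)/(p(x)\rho(y))$. This is the density, with respect to $\rho\,dy$, of the first accepted move from $x$. By (a), $f_x\le C_1h^{-d}$ for a constant $C_1$.

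**Lemma 2.3** *If $0\le F\le C_1h^{-d}$ and $\int F\rho=1$, then for $n\ge1$,*

$$\|T_{h,\rho}^nF\|^2_{L^2(\rho)}\le C\big(1+(nh^2)^{-d/2}\big).$$

*Proof* We follow the Nash argument of [11]. Split the Fourier series in (c) at $|l|=1/r$. For some $r_0>0$ and all $r\in[h,r_0]$, this gives

$$\|u\|_{L^2(\rho)}^2\le C_0\big(r^2Q_{h,\rho}(u)+r^{-d}\|u\|^2_{L^1(\rho)}\big).$$

We may take $C_0\ge C_1$. The sequence $s_n=\|T^n_{h,\rho}F\|^2_{L^2(\rho)}$ is nonincreasing, and $s_0\le C_0h^{-d}$. By (b),

$$s_n-s_{n+1}\ge\delta_0\,\varepsilon_h\,Q_{h,\rho}(T^n_{h,\rho}F).$$

As long as $s_n\ge2C_0r_0^{-d}$, we may choose $r\in[h,r_0]$ with $s_n=2C_0r^{-d}$. We get $s_n-s_{n+1}\ge ch^2s_n^{1+2/d}$, and hence $s_{n+1}^{-2/d}\ge s_n^{-2/d}+c'h^2$. Summing over $n$ proves the lemma. □

We now construct the limits. Take any $h_k\to0$ and any admissible $\rho_k$, and write $T_k,A_k,\varepsilon_k,g_k$ for the corresponding objects. Let $0=\mu_0<\mu_1=\mu\le\mu_2\le\cdots$ be the Neumann eigenvalues of $\Omega$.

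Smooth functions are dense in $H^1(\Omega)$, so Lemma 2.2 shows that the min-max values $\lambda_{i,k}$ of $A_k$ satisfy $\limsup_k\lambda_{i,k}\le\beta\mu_i$. By (b), they are eigenvalues for large $k$. Let $e_{i,k}$ be orthonormal eigenfunctions, with $e_{0,k}=1$. Using Lemma 2.2, we pass to a subsequence along which

$$\rho_k\to\rho\ \text{ weak-* in }L^\infty,\qquad\lambda_{i,k}\to\lambda_i,\qquad e_{i,k}\to\phi_i\ \text{ in }L^2.$$

The density $\rho$ is admissible, and the $\phi_i$ are orthonormal in $L^2(\rho)$. By (a) and (b),

$$g_k/\varepsilon_k\to\lambda_1,\qquad0<\lambda_1\le\beta\mu,\qquad\lambda_i\to\infty.\tag{2.3}$$

Let $\pi=\rho\,dx$ and $\Pi f=\int f\,d\pi$. For $t,\tau>0$, define

$$S_tf=\sum_ie^{-t\lambda_i}\langle f,\phi_i\rangle_{L^2(\pi)}\phi_i,\qquad R_\tau f=\sum_i\frac{\langle f,\phi_i\rangle_{L^2(\pi)}}{1+\tau\lambda_i}\phi_i.$$

**Lemma 2.4** (i) *If $f_k\rho_k\to f\rho$ weakly in $L^2$ and $n_k\varepsilon_k\to t>0$, then $T_k^{n_k}f_k\to S_tf$ and $(1+\tau A_k)^{-1}f_k\to R_\tau f$ in $L^2$.*

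(ii) *$S_t$ is bounded from $L^2$ to $L^\infty$.*

(iii) *Let $f\in L^2$ and $u=R_\tau f$. Then $u\in H^1(\Omega)$. For $G(s)=\min((s-c)_+,\delta)$, with $c\in\mathbb R$ and $\delta>0$,*

$$\tau m\int|\nabla G(u)|^2dx\le\int(f-u)\,G(u)\,d\pi.\tag{2.4}$$

(iv) *If all $\rho_k$ are constant, then $\lambda_1=\mu$ and $S_t$ is the Neumann heat semigroup $e^{t\Delta}$.*

*Proof* (i) Each term of the eigenfunction expansion converges. On the orthogonal complement of $e_{0,k},\dots,e_{i-1,k}$, the two operators have norms at most $e^{-t\lambda_i}+o(1)$ and $(1+\tau\lambda_i)^{-1}+o(1)$, by (b). These bounds are small for large $i$.

(ii) Let $F\ge0$ be bounded with $\Pi F=1$. Apply Lemma 2.3 and (i) to $F\rho/\rho_k$. This bounds $\|S_tF\|_2$ independently of $F$. So $S_t$ is bounded from $L^1$ to $L^2$, and duality gives the claim.

(iii) Let $u_k=(1+\tau A_k)^{-1}f$. Then $u_k\to u$ and $Q_{h_k,1}(u_k)$ is bounded, so $u\in H^1$. Since $(G(s)-G(s'))^2\le(s-s')(G(s)-G(s'))$,

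$$\tau m\,Q_{h_k,1}(G(u_k))\le\tau\langle A_ku_k,G(u_k)\rangle_{L^2(\rho_k)}=\int(f-u_k)G(u_k)\rho_k.$$

Pass to the limit with Lemma 2.2.

(iv) Here $\int|\nabla\phi_i|^2\le\lambda_i\le\mu_i$. By the variational principle and induction on $i$, $\phi_i$ is a Neumann eigenfunction with eigenvalue $\lambda_i=\mu_i$. □

Next we symmetrize. Let $u^*$ be the decreasing rearrangement of $u$ on $]0,1[$ with respect to $\pi$, and let $u^\sharp(v)=\int_0^vu^*$. Put

$$v_*=\beta^{-3d/2}v_0,\qquad\mathcal I(v)=\frac{d\sqrt\mu}{\beta b}\,v_0^{1/d}\,v^{1-1/d}.$$

Suppose $0<\pi(E)<v_*$. Then $\pi(E)/M\le|E|\le\pi(E)/m<v_0$, and (2.1) gives

$$mP(E)\ge\mathcal I(\pi(E)).\tag{2.5}$$

**Lemma 2.5** *If $u=R_\tau f$, then $u^*$ is locally Lipschitz on $]0,v_*[$, and almost everywhere on this interval*

$$-(u^\sharp)''\le\frac{(f^\sharp-u^\sharp)_+}{\tau\,\mathcal I^2}.\tag{2.6}$$

*Proof* Let $V(c)=\pi(u>c)$. By the coarea formula, Cauchy–Schwarz and (2.4),

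$$\Big(\int_c^{c+\delta}P(\{u>s\})\,ds\Big)^2\le\frac{V(c)-V(c+\delta)}{m}\cdot\frac1{\tau m}\int(f-u)G(u)\,d\pi.$$

Divide by $\delta^2$ and let $\delta\to0$. We have $\int_{u>c}f\,d\pi\le f^\sharp(V(c))$, with equality when $f=u$. Together with (2.5), this gives

$$1\le-V'(c)\,\frac{(f^\sharp-u^\sharp)_+}{\tau\mathcal I^2}\big(V(c)\big)$$

for almost every $c$ with $0<V(c)<v_*$. Let $0<v<v'<v_*$. For $c\in]u^*(v'),u^*(v)[$ we have $V(c)\in[v,v']$. Integrating over these $c$, and using that $V$ is monotone, we obtain

$$u^*(v)-u^*(v')\le\int_v^{v'}\frac{(f^\sharp-u^\sharp)_+}{\tau\mathcal I^2}.$$

Both claims follow. □

**Lemma 2.6** *For all measurable $E\subset\Omega$, $t>0$ and $\theta\in[0,1]$,*

$$\|S_t1_E-\pi(E)\|_\infty\le B(\theta)\,e^{-\theta\lambda_1t}.\tag{2.7}$$

*Moreover, for $t$ large enough,*

$$\|S_t-\Pi\|_{L^2(\pi)\to L^\infty}\le2B(1)\,e^{-\lambda_1t}.\tag{2.8}$$

*Proof* Put $\lambda=\theta\lambda_1$ and

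$$r(v)=\int_0^v\frac{ds}{\mathcal I(s)}=\frac{\beta b}{\sqrt\mu}\Big(\frac v{v_0}\Big)^{1/d},\qquad W(v)=\int_0^vw\big(\sqrt\lambda\,r(s)\big)ds.$$

Since $\mathcal I$ is proportional to $r^{d-1}$, the equation for $w$ gives $-\mathcal I^2W''=\lambda W$. Also $r(v_*)=b/\sqrt{\beta\mu}$, so $\sqrt\lambda\,r(v_*)\le b\sqrt\theta$ by (2.3). Hence

$$W'(0)=1,\qquad W(v)\ge v\,w(b\sqrt\theta)=\frac{v}{B(\theta)\sqrt{v_*}}\quad\text{on }[0,v_*].\tag{2.9}$$

Let $u_0=\pm(1_E-\pi(E))$, $u_i=R_\tau^iu_0$, and $B_i=B(\theta)(1+\tau\lambda)^{-i}$. We claim that

$$u_i^\sharp\le B_iW\quad\text{on }[0,v_*].\tag{2.10}$$

For $i=0$ this follows from $u_0\le1$ and (2.9). Assume it for $i-1$. As $u_0$ has mean zero, $\|u_i\|_{L^2(\pi)}\le(1+\tau\lambda)^{-i}$. Therefore

$$u_i^\sharp(v_*)\le\sqrt{v_*}\,(1+\tau\lambda)^{-i}\le B_iW(v_*).$$

So $z=u_i^\sharp-B_iW$ is nonpositive at $0$ and at $v_*$. Where $z>0$, we have $(u_{i-1}^\sharp-u_i^\sharp)_+\le\tau\lambda B_iW$, and (2.6) gives $z''\ge0$. Thus $z$ is convex on each component of $\{z>0\}$ and vanishes at its ends. This set is therefore empty, which proves (2.10).

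Divide (2.10) by $v$ and let $v\to0$, to get $u_i\le B_i$ almost everywhere. With $\tau=t/i$ and $i\to\infty$, we have $u_i\to S_tu_0$ in $L^2$. This proves (2.7).

Now take $\theta=1$. Let $\Pi_1$ be the orthogonal projector on the span of the $\phi_i$ with $\lambda_i=\lambda_1$, and let $\phi$ be a unit vector in its range. It is bounded, by Lemma 2.4(ii). Also $\phi^\sharp\ge0$, since $\phi$ has mean zero. Lemma 2.5 with $f=(1+\tau\lambda_1)\phi$ gives $-\mathcal I^2(\phi^\sharp)''\le\lambda_1\phi^\sharp$.

Hence $(\phi^\sharp)'W-\phi^\sharp W'$ is nondecreasing. It tends to $0$ at $0$, so $\phi^\sharp/W$ is nondecreasing too. Consequently

$$\operatorname{ess\,sup}\phi\le\frac{\phi^\sharp(v_*)}{W(v_*)}\le\frac{\sqrt{v_*}}{W(v_*)}\le B(1).$$

The same applies to $-\phi$, so $\|\Pi_1\|_{L^2(\pi)\to L^\infty}\le B(1)$. If $\lambda'$ is the smallest $\lambda_i$ greater than $\lambda_1$, then for $t>1$,

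$$\|S_t-\Pi-e^{-\lambda_1t}\Pi_1\|_{L^2(\pi)\to L^\infty}\le\|S_1\|_{L^2(\pi)\to L^\infty}\,e^{-\lambda'(t-1)}.$$

This proves (2.8). □

*Proof of Proposition 2.1* We first show that for small $h$, and all $\rho,x,\theta,n$,

$$\tfrac12\|T^n_{h,\rho}f_x-1\|_{L^1(\rho)}\le\tfrac32B(\theta)\,e^{-\theta ng}.\tag{2.11}$$

Suppose this fails along a sequence $(h_k,\rho_k,x_k,\theta_k,n_k)$ with $h_k\to0$. Extract a limit as above, with in addition $\theta_k\to\theta$ and $n_k\varepsilon_k\to t\in[0,\infty]$. The left side of (2.11) is at most $1$ and $B\ge1$, so $t>0$.

Choose $s\in]0,t[$ with $e^{\lambda_1s}<3/2$. Put $n_k'=\lceil s/\varepsilon_k\rceil$ and $F_k=T_k^{n'_k}f_{x_k}$. By Lemma 2.3, we may assume that $F_k\rho_k\to F\rho$ weakly in $L^2$, where $F\ge0$ and $\Pi F=1$.

If $t<\infty$, Lemma 2.4(i) shows that the left side of (2.11) tends to

$$\tfrac12\|S_{t-s}F-1\|_{L^1(\pi)}=\sup_E\int F\,\big(S_{t-s}1_E-\pi(E)\big)d\pi\le B(\theta)\,e^{-\theta\lambda_1(t-s)}.$$

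This is smaller than the limit $\frac32B(\theta)e^{-\theta\lambda_1t}$ of the right side, a contradiction.

If $t=\infty$, fix $t_1$ for which (2.8) holds, and put $n''_k=\lceil t_1/\varepsilon_k\rceil$. By Lemma 2.4(i) and the dual form of (2.8),

$$\lim_k\|T_k^{n''_k}F_k-1\|_{L^2(\rho_k)}\le2B(1)\,e^{-\lambda_1t_1}.$$

By (a) and (b), each further step contracts this norm by a factor at most $e^{-g_k}$. So the left side of (2.11) is at most $(e^{\lambda_1s}+o(1))B(1)e^{-n_kg_k}$. The function $\log B$ is Lipschitz on $[0,1]$, and $n_kg_k\to\infty$. Hence for large $k$,

$$B(1)\,e^{-n_kg_k}\le B(\theta_k)\,e^{-\theta_kn_kg_k}.$$

This is again a contradiction, and (2.11) is proved.

Finally, let $\sigma$ be the time of the first accepted move from $x$. It is geometric with parameter $p=p(x)$. Given $\sigma\le n$, the law at time $n$ has density $T^{n-\sigma}_{h,\rho}f_x$ with respect to $\rho\,dy$. Given $\sigma>n$, its distance to equilibrium is $1\le\frac32B(\theta)e^{-\theta(n-\sigma)g}$. Averaging over $\sigma$ bounds the distance at time $n$ by

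$$\tfrac32B(\theta)\,e^{-\theta ng}\;\mathbb E\,e^{g\sigma}.$$

By (a), $\mathbb E\,e^{g\sigma}\le p/(p-g)\le4/3$ for small $h$. □

**Lemma 2.7** *Let $b=(d-1)/2$. Then $b<j$, $|w'|\le w$ on $[0,b]$, and $w(b\sqrt\theta)\ge e^{-(d-1)\Psi(\theta)}$ for $\theta\in[0,1]$.*

*Proof* The function $q=-w'/w$ solves $q'=q^2-\frac{2b}rq+1$. The function

$$\bar q(r)=\frac{r/b}{1+\sqrt{1-r^2/b^2}}\le1$$

is a root of the right side, and $\bar q'>0$ on $]0,b[$. Near $0$ we have $q\sim r/d$ and $\bar q\sim r/(d-1)$, so $q<\bar q$ there. At a first contact point in $]0,b[$ we would have $q'=0<\bar q'$, which is impossible. Thus $q\le\bar q$, and $w$ does not vanish on $[0,b]$. Finally, $\int_0^{b\sqrt\theta}\bar q=2b\Psi(\theta)$. □

To prove Theorem 1.1, take

$$b=\frac{d-1}2,\qquad v_0=\Big(1-\frac1d\Big)^d\Big(\frac{\kappa}{2\sqrt\mu}\Big)^d.$$

Cheeger's inequality gives $\kappa\le2\sqrt\mu$, so $v_0<1/2$. Then (2.1) holds by the definition of $\kappa$. By Lemma 2.7 and $(1-1/d)^{-d/2}\le2$,

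$$2B(1)\le4\,\beta^{3d/4}\Big(\frac e2\Big)^{d/2}\Big(\frac{2\sqrt\mu}\kappa\Big)^{d/2}.$$

This is the stated constant. □

## 3 A proof of Theorem 1.2

In the rest of the paper, $c$ and $C$ are absolute constants. For $0<b<R$, define

$$\ell(b,R)=\min_{\psi(R)=0}\ \frac{\int_b^R\psi'^2\,r^{d-1}dr}{\frac{b^d}d\psi(b)^2+\int_b^R\psi^2\,r^{d-1}dr},\tag{3.1}$$

the minimum being over nonzero $\psi\in H^1(]b,R[)$.

**Proposition 3.1** *Let $\Omega$ be bounded, open and convex, and suppose $\ell=\ell(b,R)<1$. Then (2.1) holds with*

$$v_0=(1-\ell)(b/R)^d.$$

We use two classical facts about a strictly convex domain with smooth boundary.

(I) The function $I^{d/(d-1)}$ is continuous and concave on $[0,1]$, positive inside, and zero at the endpoints [14, 3].

(II) For each $v\in]0,1[$, the infimum defining $I(v)$ is attained by an open set $E$. Let $\Sigma$ be the closure of $\partial E\cap\Omega$. The regular part $\Sigma_r$ of $\Sigma\cap\Omega$ is a smooth hypersurface of area $P(E)$, on which the sum $H$ of the principal curvatures is constant. The set $\Sigma$ has volume zero, and for $x\in\Omega\setminus\Sigma$, the points of $\Sigma$ nearest to $x$ lie in $\Sigma_r$. See [13] and [19, Sect. 2].

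*Proof* Assume first that $\Omega$ is smooth and strictly convex, and dilate it so that $\mu=1$. All volumes and areas are divided by $|\Omega|$. By (I), the ratio $v/I(v)$ is continuous, tends to $0$ as $v\to0$, and tends to $\infty$ as $v\to1$. Choose $v_1$ with

$$d\,v_1=b\,I(v_1).\tag{3.2}$$

Let $E$ be a minimizer of volume $v_1$. Let $N(y)$ be its outer unit normal at $y\in\Sigma_r$, and let $k_1,\dots,k_{d-1}$ be the principal curvatures, positive for a ball.

By (II), the distance-minimizing normal segments from $\Sigma_r$ cover $E$ on one side and $\Omega\setminus E$ on the other, up to null sets. On the inner side, the Jacobian at distance $s$ is $\prod(1-sk_i)\le(1-\frac{sH}{d-1})_+^{d-1}$. If $H>0$, integration gives $v_1\le I(v_1)\frac{d-1}{dH}$. So in every case $H\le(d-1)/b$.

On an outer segment $y+sN(y)$, $0<s<s(y)$, the Jacobian is $\mathcal J=\prod(1+sk_i)$, with positive factors. The map $k\mapsto k/(1+sk)$ is increasing and concave, so

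$$\partial_s\log\mathcal J=\sum_i\frac{k_i}{1+sk_i}\le\frac{H}{1+\frac{sH}{d-1}}\le\frac{d-1}{b+s}.\tag{3.3}$$

Let $\psi\ge0$ be a minimizer in (3.1). It satisfies

$$\psi''+\frac{d-1}r\psi'=-\ell\psi,\qquad-\psi'(b)=\frac{\ell b}d\,\psi(b),$$

and hence $\psi'\le0$. Define the Lipschitz function

$$u(x)=\psi\big(\min(b+\operatorname{dist}(x,E),R)\big).$$

Integrate by parts along an outer segment, up to $s_1=\min(s(y),R-b)$. Since $\psi\psi'\le0$, the boundary term at $s_1$ is nonpositive, and (3.3) gives

$$\int_0^{s_1}\psi'(b+s)^2\mathcal J\,ds\le\frac{\ell b}d\,\psi(b)^2+\ell\int_0^{s_1}\psi(b+s)^2\mathcal J\,ds.$$

Now integrate over $\Sigma_r$. By (3.2), the first term on the right gives $\ell\int_Eu^2$. Therefore $\int|\nabla u|^2\le\ell\int u^2$.

The Poincaré inequality with $\mu=1$, followed by Cauchy–Schwarz, yields

$$(1-\ell)\int u^2\le\Big(\int u\Big)^2\le|\{u>0\}|\int u^2.$$

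On the other hand, (3.2) and (3.3) give

$$|\{u>0\}|\le v_1+I(v_1)\int_0^{R-b}\Big(1+\frac sb\Big)^{d-1}ds=v_1\Big(\frac Rb\Big)^d.$$

Hence $v_1\ge v_0$. By (I), $I(v)/v^{1-1/d}$ is nonincreasing. So for $v<v_0$ it is at least

$$\frac{I(v_1)}{v_1^{1-1/d}}=\frac db\,v_1^{1/d}\ge\frac db\,v_0^{1/d},$$

which is (2.1).

For a general convex $\Omega$, take an increasing exhaustion by smooth strictly convex domains $\Omega^{(k)}$. Neumann eigenvalues are continuous under Hausdorff convergence of convex bodies [24, Sect. 2.3]. The perimeter of $E\cap\Omega^{(k)}$ relative to $\Omega^{(k)}$ is at most $P(E)$, and its volume tends to $|E|$. Thus (2.1) passes to the limit. □

It remains to choose $b$ and $R$.

*Proof of Theorem 1.2(i)* Differentiation in $r$ verifies the identity

$$\int_0^rw^2s^{d-1}ds=\frac{r^d}2\big(w^2+w'^2\big)(r)+\nu\,r^{d-1}(ww')(r).\tag{3.4}$$

In particular,

$$Z:=\int_0^jw^2s^{d-1}ds=\frac{j^d}{2\Lambda_d^2}.$$

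Define $b\in]0,j[$ by $\int_0^bw^2s^{d-1}ds=Z/d$, and let $R=(1+2/d)j$.

Test (3.1) with $\psi(r)=w(jr/R)$. On $[0,R]$, this function has Rayleigh quotient $(j/R)^2$ for the measure $r^{d-1}dr$. The interval $[0,b]$ carries at most a fraction $1/d$ of its squared norm. Therefore

$$\ell\le\Big(1+\frac2d\Big)^{-2}\Big(1-\frac1d\Big)^{-1}\le\Big(1+\frac2d\Big)^{-1}.$$

Proposition 3.1 now gives

$$v_0\ge\frac1{e^2d}\Big(\frac bj\Big)^d.\tag{3.5}$$

We claim that

$$w(b)^2b^d\ge cZ/d.\tag{3.6}$$

For $d=2$ this only restricts $c$, so let $d\ge3$. The function $w^2s^{d-1}$ is a constant multiple of $sJ_\nu(s)^2$. On $[0,j]$, $J_\nu$ increases up to a point $j'>\nu$ and then decreases [20, §10.21].

If $b\le j'$, then $Z/d=\int_0^bw^2s^{d-1}ds\le w(b)^2b^d/2$. If $b>j'$, then

$$\frac Z2\le\int_b^jw^2s^{d-1}ds\le\frac{j^2}{2b^2}\,w(b)^2b^d,$$

and $j/b\le j/\nu\le C$ by (1.2). This proves (3.6).

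Combining (3.5) and (3.6), we get $w(b)^2v_0\ge c\,(d\Lambda_d)^{-2}$. Proposition 2.1 with $\theta=1$ finishes the proof. □

*Proof of Theorem 1.2(ii)* Take $b=(d-1)/2$, $L=4d^{1/3}$ and $R=b+2L$. Test (3.1) with $\psi=r^{-b}y$, where $y$ is the first Dirichlet sine function of $[b+L,R]$, extended by zero. Since

$$\int\psi'^2r^{d-1}dr=\int\Big(y'^2+\frac{b(b-1)}{r^2}y^2\Big)dr,$$

we obtain $\ell\le10L^{-2}+b^2/(b+L)^2$. As $b+L\le3.1\,d$, it follows that

$$1-\ell\ge\frac L{b+L}-\frac{10}{L^2}\ge\frac12d^{-2/3}.$$

Also $(R/b)^d\le e^{8L}$. Thus $v_0\ge e^{-Cd^{1/3}}$ in Proposition 3.1. Proposition 2.1 and Lemma 2.7 give the result. □

## 4 Application to spherical sectors and horns

In this section $\rho$ is constant, and norms refer to the uniform probability on $\Omega$. Put

$$D(t)=\sup_E\|e^{t\Delta}1_E-\Pi1_E\|_\infty.$$

By (2.3) and Lemma 2.4(i) and (iv),

$$g/\varepsilon_h\to\mu,\qquad D(t)\le\liminf_{h\to0}D_h(\lfloor t/\varepsilon_h\rfloor).\tag{4.1}$$

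So a valid pair $(B,\theta)$ satisfies $D(t)\le Be^{-\theta\mu t}$, and therefore

$$\|(e^{t\Delta}-\Pi)f\|_\infty\le2B\,e^{-\theta\mu t}\|f\|_\infty.\tag{4.2}$$

It also satisfies $B\ge D_h(0)=1$.

Let $j_+$ be the first positive zero of $J_{\nu+1}$, which is the first positive zero of $w'$. Then $j_+>\nu+1$, and $0<j_+-j\le C$ by (1.2). Choose a spherical cap $\omega$, smaller than a hemisphere, whose first nonzero Neumann eigenvalue exceeds $j_+^2$. Define the convex domain

$$\Omega_d=\{x:\ 0<|x|<1,\ x/|x|\in\omega\}.$$

By separation of variables, the nonradial Neumann modes of $\Omega_d$ have eigenvalues greater than $j_+^2$. Hence $\mu=j_+^2$ is simple, with eigenfunction $\phi(x)=w(j_+|x|)$.

*Proof of Theorem 1.3(i)* Suppose first that $\theta=1$. Multiply (4.2) by $e^{\mu t}$ and let $t\to\infty$, with $f=\operatorname{sign}\phi$. Since $\|\phi\|_\infty\ge1$, this gives

$$2B\ge\|\phi\|_1/\|\phi\|_2^2.$$

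The function $\phi$ has mean zero and changes sign only at $|x|=j/j_+$. Thus

$$\|\phi\|_1=2d\,j_+^{-d}\int_0^jw\,s^{d-1}ds=2d\,j_+^{-d}j^{d-1}|w'(j)|\ge\frac c{\Lambda_d}.$$

By (3.4), $\|\phi\|_2^2=\frac d2w(j_+)^2$. The function $w^2+w'^2$ is nonincreasing, so $w(j_+)^2\le w'(j)^2=\Lambda_d^{-2}$. Hence $B\ge c\Lambda_d/d$.

For general $\theta$, the bound follows from $B\ge1$ if $d=2$ or $\theta\le1/d$. In the other cases, put

$$\lambda=\theta\nu^2,\qquad\psi(r)=w(\sqrt\lambda\,r),\qquad\gamma=\psi(1).$$

Then $\theta\mu-\lambda\ge\theta(d-1)\ge1/2$, and $|\psi'(1)|\le\nu\gamma$ by Lemma 2.7.

The function $\chi(x)=\psi(|x|)-\psi'(1)|x|^2/2$ satisfies the Neumann condition on $\Omega_d$. Moreover

$$f:=(-\Delta-\lambda)\chi=\psi'(1)\big(d+\lambda|x|^2/2\big),$$

so $\|f\|_\infty\le d^3\gamma$. Since $\lambda<\mu$,

$$\chi-\Pi\chi=\int_0^\infty e^{\lambda t}(e^{t\Delta}-\Pi)f\,dt.$$

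By (4.2), the oscillation of $\chi$ is at most $8Bd^3\gamma$. Comparing its values at $|x|=0$ and $|x|=1$, it is at least $1-d\gamma$. Thus $9Bd^3\gamma\ge1$.

Kapteyn's inequality [20, §10.14] states that for $0<x\le1$,

$$J_\nu(\nu x)\le\bigg(\frac{x\,e^{\sqrt{1-x^2}}}{1+\sqrt{1-x^2}}\bigg)^\nu.$$

With Stirling's formula it gives $\gamma\le C\sqrt d\,e^{-(d-2)\Psi(\theta)}$. Therefore $B\ge c\,d^{-7/2}e^{d\Psi(\theta)}$. □

*Proof of Theorem 1.3(ii)* Consider the Lipschitz horn

$$\Omega=\{(x',x_d):\ 0<x_d<L,\ |x'|<e^{x_d-L}\}.$$

Give the unit ball of $\mathbb R^{d-1}$ its uniform probability, and give $]0,L[$ the probability proportional to $e^{(d-1)s}ds$. The latter has spectral gap at least $(d-1)^2/4$. The map $(\xi,s)\mapsto(e^{s-L}\xi,s)$ is 2-Lipschitz and sends the product measure to the uniform probability on $\Omega$. Hence $\mu\ge c_d>0$, independently of $L$.

Let $E=\Omega\cap\{x_d<1\}$ and $F=\Omega\cap\{x_d>L/2\}$. The Davies–Gaffney inequality [8] gives

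$$\frac1{|E|}\int_Ee^{t\Delta}1_F\,dx\le\Big(\frac{|F|}{|E|}\Big)^{1/2}e^{-(L/2-1)^2/4t}.$$

We have $|F|/|E|\le Ce^{(d-1)L}$. So for $t=L/(16d)$, the right side tends to $0$ as $L\to\infty$, while $|F|/|\Omega|\to1$. Thus $D(t)\ge1/2$ for large $L$. A valid pair $(B,1)$ must then satisfy $B\ge\frac12e^{c_dL/(16d)}$, which is unbounded in $L$. □

*Proof of Corollary 1.4* The integral formula for $\Psi$ gives $\Psi(\theta)\le\theta/8+\theta^2/16$. The upper bound follows from Theorem 1.2(ii) with $\theta=d^{-1/3}$.

For the lower bound, let $0<\delta\le1/3$, $t=(1-2\delta)^2/(2d)$ and $E=\{|x|<1-\delta\}$. On radial functions, the Neumann semigroup of $\Omega_d$ agrees with that of the unit ball. Let $X$ be Brownian motion in $\mathbb R^d$ with generator $\Delta$, started at $0$. Then

$$e^{t\Delta}1_E(0)\ge\mathbb P\Big(\sup_{s\le t}|X_s|<1-\delta\Big)\ge1-\frac2{\delta^2d}.$$

The last step is Doob's inequality for the martingale $|X_s|^2-2ds$, whose variance at time $t$ is $8dt^2\le2/d$.

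Since $\Pi1_E\le e^{-\delta d}$, we get $D(t)>\eta$ for $\delta=A_\eta d^{-1/2}$, where $A_\eta$ is large and depends only on $\eta$. By (4.1) and the monotonicity of $D_h$,

$$\liminf_{h\to0}g\,n_h(\eta)\ge\mu t\ge\frac d8(1-2\delta)^2\ge\frac d8-\frac{A_\eta}2\sqrt d.$$

The finitely many dimensions in which $A_\eta d^{-1/2}>1/3$ are covered by increasing $C_\eta$. □
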